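\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Threshold on Number of Factors in Trace Approximation of Products of Toeplitz Matrices with Reciprocal Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error bound of Lieberman--Phillips and Takabatake for the trace of $(T_n(g)T_n(h))^p$ applies to every fixed $p$ when $g$ and $h$ have singularities of orders $|x|^{-\alpha}$ and $|x|^{\alpha}$, $0<|\alpha|<1$. We determine how fast $p$ may grow with $n$ in this case. Over normalized balls of their function spaces, the rate $o(n^{-1+\epsilon})$ survives for all $\epsilon>0$ if and only if $p=o(\log n)$. The error tends to zero if and only if
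\[
p-\frac{\log n-\frac12\log\log n}{\log\sec^2(\pi\alpha/2)}\to-\infty .
\]
Fractionally integrated noise is asymptotically the worst case, and for it we prove a two-term trace formula uniform in $n$, $p$ and $\alpha$. For a single spectral density with an exact power singularity, we find the threshold to first order and show that no consistent non-negative definite Toeplitz substitute for $T_n(1/g)$ improves it.
\end{abstract}

\section{Introduction}
Put $\Pi:=[-\pi,\pi]$ and $\Pi_0:=\Pi\setminus\{0\}$. For $f\in L^1(\Pi)$, let
\[
\widehat f(k):=\frac1{2\pi}\int_\Pi e^{-\ii kx}f(x)\dd x,\qquad T_n(f):=\bigl(\widehat f(j-k)\bigr)_{j,k=0}^{n-1}.
\]
As in \cite{T22}, for $\alpha<1$ the space $F^{(1)}_\alpha$ consists of the real functions $f$ which are continuously differentiable on $\Pi_0$ and for which $|x|^\alpha|f(x)|+|x|^{\alpha+1}|f'(x)|$ is bounded. For $g\in F^{(1)}_\alpha$ and $h\in F^{(1)}_\beta$ with $p(\alpha+\beta)<1$, consider
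\[
E_n^p:=\left|\frac1n\Tr\bigl[(T_n(g)T_n(h))^p\bigr]-\frac1{2\pi}\int_\Pi[g(x)h(x)]^p\dd x\right|.
\]
Our normalization makes $T_n(1)$ the identity; the error in \cite{T22} is $(2\pi)^{2p}E_n^p$.

Fox and Taqqu \cite{FT} showed that $E_n^p\to0$. Lieberman and Phillips \cite{LP} stated the rate
\begin{equation}\label{LPT}
E_n^p=o\bigl(n^{-1+p\max\{\alpha+\beta,0\}+\epsilon}\bigr)\quad\text{for every }\epsilon>0 .
\end{equation}
Ginovyan and Sahakyan \cite{GS} found a gap in their argument, and Takabatake \cite{T22} gave a new one for periodic symbols. Second-order expansions for $p=1$ appear in \cite{LP,GST}, and products involving inverses are studied in \cite{RS,CM}. All these results are for fixed $p$.

The present paper asks how far (\ref{LPT}) can be made uniform in $p$. These traces give the cumulants of Gaussian quadratic forms, so the question is how many cumulants the integrals describe correctly. For fixed exponents, $p$ can be unbounded only if $\alpha+\beta\le0$. We answer the question on the critical line $\alpha+\beta=0$, $0<|\alpha|<1$, which contains the pair $h=1/g$ of the Whittle likelihood. We do not determine the threshold for $\alpha+\beta<0$.

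On the critical line, (\ref{LPT}) gives the same rate $n^{-1+\epsilon}$ for every $p$. We show that, for $p=o(\log^2n)$, the worst-case error over normalized balls has the exact order
\[
\frac{\sec^{2p}(\pi\alpha/2)}{\sqrt p}\cdot\frac{\log n}{n}.
\]
The approximation therefore breaks down at a logarithmic number of factors, which we locate up to a bounded additive term. The cause is a group of about $\log n$ outlying eigenvalues of $T_n(g)T_n(h)$.

The closest earlier work on such outliers is by Bercu, Bony and Bruneau \cite{BBB}. For continuous real symbols, one of them non-negative, they proved that the extreme eigenvalues converge to the extreme points of the spectrum of the semi-infinite product, and that these may lie outside the range of $gh$. Our symbols are unbounded. For singular symbols, \cite{T26} gives the sharp power of $n$ in a related spectral norm bound. The number $\sec(\pi\alpha/2)$ is classical: it is the norm of the Riesz projection on $L^2$ with a power weight, see \cite{HS,GK}. This fact bounds the outliers up to a constant factor, but any such factor changes the threshold. What we need, and prove, is the exact bound for every finite $n$, together with a trace formula whose remainder is controlled for all $p$ at once.

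Notation is fixed in Section~\ref{S:not} and the results are stated in Section~\ref{S:main}. Section~\ref{S:lem} collects auxiliary lemmas. Sections~\ref{S:p1}--\ref{S:p3} contain the proofs, which do not use (\ref{LPT}).

\section{Notation}\label{S:not}
Throughout, $0<|\alpha|<1$ and $d:=\alpha/2$. Set
\[
f_\alpha(x):=|1-e^{\ii x}|^{-\alpha},\qquad \Lambda_\alpha:=\frac1{\cos^2\pi d},\qquad
\Delta_n^p:=\Tr\bigl[(T_n(f_\alpha)T_n(f_{-\alpha}))^p\bigr]-n .
\]
Up to a constant, $f_\alpha$ is the spectral density of ARFIMA$(0,d,0)$. We also set
\[
c_p(\alpha):=\frac1\pi\int_{\mathbb R}\left[\left(1-\frac{\sin^2\pi d}{\cosh^2\pi t}\right)^{-p}-1\right]\dd t,\qquad
\omega_k:=\frac1\pi\int_{\mathbb R}\sech^{2k}(\pi t)\dd t .
\]
For instance, $c_1(\alpha)=(\alpha/\pi)\tan\pi d$, and $\omega_k\le\omega_1=2/\pi^2$ for $k\in\mathbb N$.

For $M\ge0$, define the ball
\[
F^{(1)}_\alpha(M):=\bigl\{af_\alpha:\ a\in C^1(\Pi_0),\ |a(x)|\le1,\ |xa'(x)|\le M\bigr\}.
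\]
Every element of $F^{(1)}_\alpha$ is a constant multiple of an element of such a ball. The worst-case error is
\[
\mathcal E_n^p:=\sup\left|\frac1n\Tr\Biggl[\prod_{j=1}^pT_n(g_j)T_n(h_j)\Biggr]-\frac1{2\pi}\int_\Pi\prod_{j=1}^pg_j(x)h_j(x)\dd x\right|,
\]
where the supremum is over all $g_j\in F^{(1)}_\alpha(M)$ and $h_j\in F^{(1)}_{-\alpha}(M)$.

We write $L^2:=L^2(\Pi,\mathrm dx/2\pi)$, $e_j(x):=e^{\ii jx}$ and $\mathcal I:=\{0,\dots,n-1\}$. Let $P_n$ and $P_+$ be the orthogonal projections onto the frequencies $j\in\mathcal I$ and $j\ge0$. Functions are identified with multiplication operators. The operator norm is $\|\cdot\|$, the Schatten norms are $\|\cdot\|_r$, and $\lambda_{\max}$ denotes the largest eigenvalue.

For a positive $g$ with $g,1/g\in L^1(\Pi)$, let $\langle\cdot,\cdot\rangle_g$ and $\|\cdot\|_g$ refer to $L^2(g\dd x/2\pi)$. Define
\[
\rho(g):=\sup\frac{|\langle u,v\rangle_g|}{\|u\|_g\|v\|_g},\qquad \Lambda(g):=\frac1{1-\rho(g)^2},
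\]
where $u$ and $v$ are non-zero trigonometric polynomials with non-negative and with negative frequencies respectively. Thus $\rho(g)$ is the maximal correlation between past and future \cite{HS}. By elementary geometry, $\Lambda(g)$ is the squared norm of both $P_+$ and $1-P_+$ with respect to $\|\cdot\|_g$. By duality, $\Lambda(g)=\Lambda(1/g)$.

\section{Main Results}\label{S:main}
The first theorem treats the example which gives our lower bounds.

\begin{theorem}\label{T1}
There is an absolute constant $C_0$ such that the following hold for all $n,p\in\mathbb N$ and $0<|\alpha|<1$.
\begin{enumerate}[$(1)$]
\item All eigenvalues of $T_n(f_\alpha)T_n(f_{-\alpha})$ lie in $[1,\Lambda_\alpha]$.
\item $\bigl|\Delta_n^p-c_p(\alpha)\log n\bigr|\le C_0(\Lambda_\alpha^p-1)$.
\end{enumerate}
Moreover, for fixed $\alpha$,
\begin{equation}\label{cp}
c_p(\alpha)\sim\frac{\Lambda_\alpha^p}{\pi^{3/2}|\tan\pi d|\sqrt p}\quad\text{as }p\to\infty,
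\end{equation}
so that $\Delta_n^{p_n}\sim c_{p_n}(\alpha)\log n$ for every sequence of positive integers $p_n=o(\log^2n)$.
\end{theorem}

This example is extremal up to a term which is only polynomial in $p$.

\begin{theorem}\label{T2}
Let $0<|\alpha|<1$ and $M\ge0$. There is a constant $C=C(\alpha,M)$ such that, for all $n\ge2$ and $p\in\mathbb N$,
\[
\Delta_n^p\le n\,\mathcal E_n^p\le\Delta_n^p+Cp^2\log n .
\]
\end{theorem}

\begin{corollary}\label{Cor}
Fix $0<|\alpha|<1$ and $M\ge0$, let $p_n$ be positive integers, and put
\[
p_n^*:=\frac{\log n-\frac12\log\log n}{\log\Lambda_\alpha}.
\]
\begin{enumerate}[$(1)$]
\item $\mathcal E_n^{p_n}=o(n^{-1+\epsilon})$ for every $\epsilon>0$ if and only if $p_n=o(\log n)$.
\item $\mathcal E_n^{p_n}\to0$ if and only if $p_n-p_n^*\to-\infty$. If $p_n-p_n^*\to+\infty$, then $\mathcal E_n^{p_n}\to\infty$.
\item If $p_n-p_n^*$ is bounded, then
\[
\mathcal E_n^{p_n}\sim\frac{\sqrt{\log\Lambda_\alpha}}{\pi^{3/2}|\tan\pi d|}\,\Lambda_\alpha^{p_n-p_n^*}.
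\]
\end{enumerate}
The same statements hold for the error $\Delta_n^{p_n}/n$ of the single pair $(f_\alpha,f_{-\alpha})$.
\end{corollary}

One might hope to do better for another spectral density $g$, or after replacing $1/g$ by a corrected symbol depending on $n$. The last theorem rules out both, to first order in $\log n$.

\begin{theorem}\label{T3}
Let $0<|\alpha|<1$ and $g=f_\alpha L\in F^{(1)}_\alpha$, where $L$ is strictly positive, continuous and $2\pi$-periodic. Then $\Lambda_\alpha\le\Lambda(g)<\infty$, and the following hold.
\begin{enumerate}[$(1)$]
\item $\lambda_{\max}(T_n(g)T_n(1/g))\to\Lambda(g)$. If $\limsup p_n/\log n<1/\log\Lambda(g)$, then
\[
n^{-1}\Tr\bigl[(T_n(g)T_n(1/g))^{p_n}\bigr]\to1 .
\]
\item Let $B_n$ be any non-negative definite $n\times n$ Toeplitz matrices which are consistent, in the sense that $n^{-1}\Tr[(T_n(g)B_n)^p]\to1$ for $p=1,2$. Then $\liminf\lambda_{\max}(T_n(g)B_n)\ge\Lambda(g)$. If $\liminf p_n/\log n>1/\log\Lambda(g)$, then
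\[
n^{-1}\Tr\bigl[(T_n(g)B_n)^{p_n}\bigr]\to\infty .
\]
\end{enumerate}
\end{theorem}

Taking $L=1$ shows that the constant $\Lambda_\alpha$ in Theorem~\ref{T1}~(1) is the best possible.

\begin{remark}\rm
In $\mathcal E_n^p$ the symbols may vary with $j$, but the exponent does not. This restriction cannot simply be dropped, even for $p=2$. Let $1/2<\alpha<1$ and $A:=T_n(f_\alpha)T_n(f_{-\alpha})$. In formula (\ref{defect}) below we have $\gamma_d>0$, and $\gamma_{-d}(k)<0$ for $k\ne0$. Hence $A_{ii}\ge1$, and the term $m=-1$ gives $A_{i0}\ge c\,i^{\alpha-1}$ for $i\ge1$, with $c>0$. Therefore
\[
\Tr\bigl[T_n(f_\alpha)T_n(f_{-\alpha})\,T_n(f_{-\alpha})T_n(f_\alpha)\bigr]-n=\|A\|_2^2-n\ge c'n^{2\alpha-1}
\]
for $n\ge2$, with $c'>0$. The extension of (\ref{LPT}) to varying exponents, as stated in Theorem~3.1 of the arXiv version of \cite{T22}, would give $o(n^\epsilon)$ here. It thus needs a further hypothesis. The example does not contradict (\ref{LPT}) itself.
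\end{remark}

\section{Preliminary Lemmas}\label{S:lem}
The Fourier coefficients of $f_{2d}$ are (see \cite{H})
\[
\gamma_d(k)=\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}\cdot\frac{\Gamma(k+d)}{\Gamma(k+1-d)},\qquad k\in\mathbb Z .
\]
The right-hand side is even in $k$ by the reflection formula. Put $N:=n-1$ and, for $j\in\mathcal I$ and $m>N$,
\[
\mu_d(j):=\frac{\Gamma(j+1-d)\Gamma(N-j+1-d)}{j!\,(N-j)!},\qquad
\nu_d(m)=\nu_d(N-m):=\frac{m!\,\Gamma(m-N+d)}{\Gamma(m-N)\Gamma(m+1-d)}.
\]
The first lemma gives the linear prediction coefficients of fractional noise. The case $m=n$ is Hosking's formula \cite{H}. We include a short proof in Appendix~\ref{App}.

\begin{lemma}\label{L:pred}
For $0<|d|<1/2$, $i\in\mathcal I$ and $m\in\mathbb Z\setminus\mathcal I$,
\[
\gamma_d(i-m)=\frac{\sin\pi d}{\pi}\sum_{j\in\mathcal I}\gamma_d(i-j)\frac{\mu_d(j)\nu_d(m)}{|m-j|}.
\]
\end{lemma}

We will use two standard facts on $\|A\|_{2k}^{2k}=\Tr[(AA^*)^k]$, where $A$ is a Hilbert--Schmidt operator and $k\in\mathbb N$.
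\begin{enumerate}[(F1)]
\item If the kernels satisfy $0\le A(x,y)\le B(x,y)$, then $\|A\|_{2k}^{2k}\le\|B\|_{2k}^{2k}$. This is seen by writing the trace as an integral.
\item If $\|A\|,\|B\|\le1$ and $A-B$ has rank at most $r$, then $\bigl|\|A\|_{2k}^{2k}-\|B\|_{2k}^{2k}\bigr|\le r$. This follows from the interlacing of singular values.
\end{enumerate}
Let $\kappa(u):=(2\pi\cosh(u/2))^{-1}$, so that $\int_{\mathbb R}e^{\ii tu}\kappa(u)\dd u=\sech\pi t$. For $\ell>0$, put $V_\ell(u):=e^{|u|-\ell}/24$, and let $W_{\ell,\tau}$ be the operator on $L^2(-\ell,\ell)$ with kernel
\[
e^{\tau V_\ell(u)}\kappa(u-v)e^{\tau V_\ell(v)} .
\]
It is non-negative definite and of trace class. The point of the next lemma is that the error does not depend on $k$. The second half of its proof is in the spirit of Bargmann's bound on the number of bound states \cite{B}.

\begin{lemma}\label{L:WH}
For all $\ell>0$, $|\tau|\le1$ and $k\in\mathbb N$, we have $\bigl|\Tr W_{\ell,\tau}^{2k}-\ell\omega_k\bigr|\le2$.
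\end{lemma}

\begin{proof}
Write $V:=V_\ell$, $W_\tau:=W_{\ell,\tau}$ and $W:=W_0$. Extending all but one of the integrations in $\Tr W^{2k}$ to $\mathbb R$ gives $\Tr W^{2k}\le2\ell\,\kappa^{*2k}(0)=\ell\omega_k$. For the opposite bound, note that
\[
\sech\pi t=\prod_{j\ge1}\Bigl(1+\frac{t^2}{(j-1/2)^2}\Bigr)^{-1}=\mathbb E\,e^{-St^2},
\]
where $S$ is a convergent sum of independent exponential variables. So $\kappa$ is a mixture of heat kernels. The same mixture of the Dirichlet heat kernels of $(-\ell,\ell)$ lies between $0$ and $\kappa(u-v)$, and it has eigenvalues $\sech(\pi^2j/(2\ell))$, $j\ge1$. By (F1) and comparison of a sum with an integral,
\begin{equation}\label{W0}
\ell\omega_k-1\le\sum_{j\ge1}\sech^{2k}\Bigl(\frac{\pi^2j}{2\ell}\Bigr)\le\Tr W^{2k}\le\ell\omega_k .
\end{equation}

Next let $H:=-\mathrm d^2/\mathrm du^2$ on $(-\ell,\ell)$, with the boundary conditions $\phi'(\pm\ell)=\mp\phi(\pm\ell)$. The kernel of $(1+H)^{-1}$ is $\frac12e^{-|u-v|}$. That of $H^{-1}$ is
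\[
\frac{(\ell+1+\min\{u,v\})(\ell+1-\max\{u,v\})}{2(\ell+1)},
\]
which is at most $\ell+1-|u|$ on the diagonal. Since $\sech\pi t\le(1+t^2)^{-1}$, we have $W\le(1+H)^{-1}$ as quadratic forms. Hence $\|W\|<1$ and $G:=(1-W)^{-1}-1\le H^{-1}$.

Set $Z_\tau:=G^{1/2}(e^{2\tau V}-1)G^{1/2}$. Because $|e^{2\tau V}-1|\le3V$,
\[
\|Z_\tau\|_1\le3\int_{-\ell}^\ell V(u)(\ell+1-|u|)\dd u\le\frac14\int_0^\infty(1+s)e^{-s}\dd s=\frac12 .
\]
The operator $W_\tau$ has the same non-zero eigenvalues as $W^{1/2}e^{2\tau V}W^{1/2}$, and
\[
1-W^{1/2}e^{2\tau V}W^{1/2}=(1-W)^{1/2}(1-Z_\tau)(1-W)^{1/2}.
\]
Therefore $\|W_\tau\|<1$ and $\det(1-W_\tau)=\det(1-W)\det(1-Z_\tau)$. For $0\le x<1$ we have $2kx^{2k}\le x/(1-x)$, so
\[
0\le\frac{\mathrm d}{\mathrm d\tau}\Tr W_\tau^{2k}=4k\Tr[VW_\tau^{2k}]\le2\Tr[VW_\tau(1-W_\tau)^{-1}]=-\frac{\mathrm d}{\mathrm d\tau}\log\det(1-W_\tau).
\]
Integrating in $\tau$, we get $|\Tr W_\tau^{2k}-\Tr W^{2k}|\le|\log\det(1-Z_\tau)|\le2\|Z_\tau\|_1\le1$. Together with (\ref{W0}), this proves the lemma.
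\end{proof}

The last two lemmas are standard.

\begin{lemma}\label{L:X}
Let $w>0$ with $w,1/w\in L^1(\Pi)$. Then $X=X_n(w):=w^{1/2}P_nw^{-1/2}$ is an idempotent of rank $n$ on $L^2$. Its non-zero singular values are the square roots of the eigenvalues of $T_n(w)T_n(1/w)$. These are at least one, that is, $T_n(w)^{-1}\le T_n(1/w)$. For bounded functions $a_j,b_j$,
\[
\Tr\prod_{j=1}^pT_n(a_jw)T_n(b_j/w)=\Tr\prod_{j=1}^pa_jXb_jX^* .
\]
\end{lemma}

\begin{proof}
Define $\Phi,\Psi:\mathbb C^n\to L^2$ by $\Phi\xi:=w^{1/2}\sum_{j\in\mathcal I}\xi_je_j$ and $\Psi\xi:=w^{-1/2}\sum_{j\in\mathcal I}\xi_je_j$. Then $X=\Phi\Psi^*$, $\Psi^*\Phi=1$, $\Phi^*a\Phi=T_n(aw)$ and $\Psi^*b\Psi=T_n(b/w)$. Since $\Phi(\Phi^*\Phi)^{-1}\Phi^*$ is an orthogonal projection, $T_n(w)^{-1}=\Psi^*\Phi(\Phi^*\Phi)^{-1}\Phi^*\Psi\le\Psi^*\Psi$. The other claims follow by permuting factors cyclically.
\end{proof}

\begin{lemma}\label{L:comp}
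Let $R$ be an orthogonal projection, and let $Y_1,\dots,Y_r$ be contractions with $\|[R,Y_i]\|_2^2\le\eta$. Then $\|RY_1\cdots Y_rR-\prod_{i=1}^rRY_iR\|_1\le r^2\eta$.
\end{lemma}

\begin{proof}
The difference $RY_1\cdots Y_iR-(RY_1\cdots Y_{i-1}R)(RY_iR)$ is the product of $RY_1\cdots Y_{i-1}(1-R)$ and $(1-R)Y_iR$. Their Hilbert--Schmidt norms are at most $(i-1)\sqrt\eta$ and $\sqrt\eta$. Now sum over $i$.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{S:p1}
\subsection{Outline of Proof of Theorem~\ref{T1}}
We reduce the problem to the weighted Cauchy matrix
\[
K_d(j,m):=\frac{\sqrt{\mu_d(j)\mu_{-d}(j)\,\nu_d(m)\nu_{-d}(m)}}{\pi|m-j|},\qquad j\in\mathcal I,\ m\in\mathbb Z\setminus\mathcal I .
\]
Its weights have a simple form. For $k\ge0$, let
\[
r(k):=\frac{\Gamma(k+1-d)\Gamma(k+1+d)}{(k!)^2}=\prod_{l>k}\Bigl(1-\frac{d^2}{l^2}\Bigr)^{-1}.
\]
The product formula holds because $r(k)/r(k-1)=1-d^2/k^2$ and $r(k)\to1$. For $j\in\mathcal I$ and $m\ge n$,
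\begin{equation}\label{weights}
\mu_d(j)\mu_{-d}(j)=r(j)r(N-j),\qquad
\nu_d(m)\nu_{-d}(m)=\frac{r(m-n)}{r(m)}=\prod_{l=m-N}^m\Bigl(1-\frac{d^2}{l^2}\Bigr)^{-1}.
\end{equation}
In particular, the rows of $K_d$ are square summable. Let $s_1,\dots,s_n$ be its singular values.

\begin{proposition}\label{Key}
Let $n\in\mathbb N$ and $0<|d|<1/2$.
\begin{enumerate}[$(1)$]
\item The eigenvalues of $T_n(f_\alpha)T_n(f_{-\alpha})$ are $\lambda_i=(1-s_i^2\sin^2\pi d)^{-1}$, $i=1,\dots,n$.
\item $\|K_d\|\le1$.
\item $\bigl|\sum_is_i^{2k}-\omega_k\log n\bigr|\le C_0$ for all $k\in\mathbb N$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{proposition}

Parts (1) and (2) give Theorem~\ref{T1}~(1). Put $t_k:=\binom{p+k-1}{k}\sin^{2k}\pi d\ge0$. The binomial series gives
\[
\Delta_n^p=\sum_{k\ge1}t_k\sum_{i=1}^ns_i^{2k},\qquad c_p(\alpha)=\sum_{k\ge1}t_k\omega_k,\qquad\Lambda_\alpha^p-1=\sum_{k\ge1}t_k ,
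\]
so part (3) gives Theorem~\ref{T1}~(2). Finally,
\[
\varphi(t):=\Bigl(1-\frac{\sin^2\pi d}{\cosh^2\pi t}\Bigr)^{-1}=\frac{\Lambda_\alpha}{1+\tan^2(\pi d)\tanh^2(\pi t)} .
\]
For $|t|\ge\epsilon>0$ we have $\varphi(t)^p-1\le p\varphi(\epsilon)^{p-1}(\varphi(t)-1)$, where $\varphi-1$ is integrable and $\varphi(\epsilon)<\Lambda_\alpha$. Laplace's method at $t=0$ therefore yields (\ref{cp}). It remains to prove the proposition.

\begin{remark}\rm
By the method of moments, applied to the measures $(\log n)^{-1}\sum_is_i^2\delta_{s_i^2}$ on $[0,1]$, Proposition~\ref{Key} also gives a law of Landau--Widom type \cite{LW} for the outliers. For fixed $\alpha$ and $1<y<\Lambda_\alpha$,
\[
\#\{i:\lambda_i>y\}\sim\frac{2\log n}{\pi^2}\operatorname{arcosh}\Bigl(|\sin\pi d|\sqrt{y/(y-1)}\Bigr).
\]
\end{remark}

\subsection{Proof of Proposition~\ref{Key}~(1)}
Write $T:=T_n(f_\alpha)$ and $T':=T_n(f_{-\alpha})$. We have $f_\alpha f_{-\alpha}=1$, and one of the two factors has an absolutely convergent Fourier series. Hence $\sum_{m\in\mathbb Z}\gamma_d(i-m)\gamma_{-d}(m-k)=\delta_{ik}$, that is,
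\begin{equation}\label{defect}
(TT')_{ik}-\delta_{ik}=-\sum_{m\notin\mathcal I}\gamma_d(i-m)\gamma_{-d}(m-k).
\end{equation}
Insert Lemma~\ref{L:pred} for $d$ and for $-d$. With $\Omega:=\operatorname{diag}\bigl(\sqrt{\mu_d(j)/\mu_{-d}(j)}\bigr)$, this gives
\[
TT'-1=\sin^2(\pi d)\,T\,\Omega K_dK_d^*\Omega^{-1}\,T' .
\]
Multiplying by $T^{-1}$ on the left and by $(T')^{-1}$ on the right, we see that $1-(T'T)^{-1}$ is similar to $\sin^2(\pi d)K_dK_d^*$. Since $T'T$ is similar to $TT'$, the claim follows.\qed

\subsection{Proof of Proposition~\ref{Key}~(2)}
A product of two positive definite matrices has positive eigenvalues. By part (1), it follows that $\|K_{d'}\|<1/\sin\pi d'$ for every $0<d'<1/2$. By (\ref{weights}), the entries of $K_d$ are positive and increase with $|d|$. Thus
\[
\|K_d\|\le\|K_{d'}\|<1/\sin\pi d'\qquad\text{for }|d|<d'<1/2 .
\]
Let $d'\uparrow1/2$.\qed

\subsection{Proof of Proposition~\ref{Key}~(3)}
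We pass to a convolution operator by a logarithmic change of variables, as de Bruijn and Wilf \cite{dBW} and Widom \cite{W} did for the Hilbert matrix. Put $J:=240$. For $n<3J$ both terms in (3) are bounded by an absolute constant, so assume $n\ge3J$.

Replace by zero the first $J$ and the last $J$ rows of $K_d$, and also the $J$ columns nearest to $\mathcal I$ on each side. Call the result $\widetilde K$. By part (2) and (F2),
\begin{equation}\label{trunc}
\Bigl|\sum_is_i^{2k}-\|\widetilde K\|_{2k}^{2k}\Bigr|\le4J .
\end{equation}
The matrix $\widetilde K$ has the same non-zero singular values as the integral operator with kernel $K_d(\lfloor x\rfloor,\lfloor y\rfloor)$, where $x\in(J,n-J)$ and $y\in\mathbb R\setminus[-J,n+J]$.

Let $\delta(x):=\min\{|x|,|x-n|\}$, $j:=\lfloor x\rfloor$ and $m:=\lfloor y\rfloor$. We have
\[
0\le\log r(i)\le\sum_{l>i}\frac1{4l^2-1}\le\frac1{2(i+1)} .
\]
So (\ref{weights}) and the symmetry $m\mapsto N-m$ give
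\[
0\le\log[\mu_d(j)\mu_{-d}(j)]\le\frac1{\delta(x)},\qquad0\le\log[\nu_d(m)\nu_{-d}(m)]\le\frac1{2\delta(y)} .
\]
Also $|m-j|$ differs by at most one from $|x-y|$, and $|x-y|\ge\delta(x)\ge J$. Their logarithms therefore differ by at most $2/\delta(x)$. Altogether,
\begin{equation}\label{ratio}
\Bigl|\log\bigl[\pi|x-y|\,K_d(j,m)\bigr]\Bigr|\le\frac5{2\delta(x)}+\frac1{4\delta(y)} .
\end{equation}

Now substitute $x=\frac n2(1+\tanh\frac u2)$ and $y=\frac n2(1+\coth\frac v2)$. Up to null sets, the ranges of $x$ and $y$ become $|u|<\ell_-$ and $|v|<\ell_+$, where $\ell_\pm:=\log(n/J\pm1)$. Direct computation gives
\[
\frac{|x'(u)y'(v)|^{1/2}}{\pi|x-y|}=\kappa(u-v),\qquad\frac1{\delta(x)}=\frac{e^{|u|}+1}n,\qquad\frac1{\delta(y)}=\frac{e^{|v|}-1}n .
\]
The substitutions induce unitary maps of the $L^2$ spaces. By (\ref{ratio}), $\widetilde K$ thus has the non-zero singular values of a kernel
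\[
\kappa(u-v)e^{\theta(u,v)}\quad(|u|<\ell_-,\ |v|<\ell_+),\qquad|\theta(u,v)|\le\frac{5(e^{|u|}+e^{|v|})}n .
\]
Since $e^{\ell_\pm}\le2n/J=n/120$, we have $5e^{|u|}/n\le V_{\ell_\pm}(u)$. After extension by zero, this kernel therefore lies between those of $W_{\ell_-,-1}$ and $W_{\ell_+,1}$. By (F1) and Lemma~\ref{L:WH},
\[
\ell_-\omega_k-2\le\|\widetilde K\|_{2k}^{2k}\le\ell_+\omega_k+2 .
\]
Finally, $|\ell_\pm-\log n|\le\log(2J)$ and $\omega_k\le2/\pi^2$. With (\ref{trunc}), this proves (3).\qed

\section{Proofs of Theorem~\ref{T2} and Corollary~\ref{Cor}}\label{S:p2}
\subsection{Proof of Theorem~\ref{T2}}
The lower bound follows by taking $g_j=f_\alpha$ and $h_j=f_{-\alpha}$. For the upper bound, write $g_j=a_jf_\alpha$ and $h_j=b_jf_{-\alpha}$, and put $X:=X_n(f_\alpha)$, $P:=P_n$, $Q:=1-P$. Let $U$ be the partial isometry in the polar decomposition of $X$. By Lemma~\ref{L:X}, the singular values of $Z:=X-U$ are $\sqrt{\lambda_i}-1$, $i=1,\dots,n$, apart from zeros.

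Substitute $X=U+Z$ in the trace formula of Lemma~\ref{L:X} and expand. By H\"older's inequality, a term containing $r\ge1$ factors $Z$ or $Z^*$ has trace of modulus at most $\|Z\|_r^r$. Hence, with $Y:=\prod_{j=1}^pa_jUb_jU^*$,
\begin{equation}\label{extremal}
\Bigl|\Tr\prod_{j=1}^pT_n(g_j)T_n(h_j)-\Tr Y\Bigr|\le\sum_{r=1}^{2p}\binom{2p}r\sum_{i=1}^n\bigl(\sqrt{\lambda_i}-1\bigr)^r=\Delta_n^p .
\end{equation}
All factors of $Y$ are contractions. We show that they nearly commute with $P$.

Let $D:=X-P$. We have $\Tr[XP]=\Tr[T_n(f_{\alpha/2})T_n(f_{-\alpha/2})]\ge n$ by Lemma~\ref{L:X}, so
\[
\|D\|_2^2=\Tr[XX^*]+n-2\Tr[XP]\le\Delta_n^1 .
\]
Since $X$ and $P$ are idempotents, $PDP=-PD^2P$ and $QDQ=QD^2Q$. Both therefore have trace norm at most $\Delta_n^1$. Moreover $\|Z\|_1\le\Delta_n^1$ and $\|Z\|_2^2\le\Delta_n^1$. From $U=P+D-Z$ we obtain
\begin{equation}\label{U}
\|[P,U]\|_2^2\le4\Delta_n^1,\qquad\|PUP-P\|_1\le2\Delta_n^1,\qquad\|QUQ\|_1\le2\Delta_n^1 ,
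\end{equation}
and the same bounds hold for $U^*$. By Theorem~\ref{T1}, $\Delta_n^1=O(\log n)$. Here and below the implied constants depend only on $\alpha$ and $M$.

Next let $a$ be one of the functions $a_j,b_j$, extended periodically. For $x\in\Pi$ within $2|y|$ of $0$ or $\pm\pi$, we use $|a(x+y)-a(x)|\le2$. For the other $x$, this difference is at most $2M|y|/|x|$. Thus $\int_\Pi|a(x+y)-a(x)|^2\dd x=O(|y|)$. Since $|\sum_{j\in\mathcal I}e_j(y)|\le\min\{n,\pi/|y|\}$ on $\Pi$,
\[
\|[P,a]\|_2^2=\frac1{4\pi^2}\int_{\Pi^2}|a(x+y)-a(x)|^2\Bigl|\sum_{j\in\mathcal I}e_j(y)\Bigr|^2\dd x\dd y=O(\log n).
\]

So Lemma~\ref{L:comp} applies to the factors of $Y$ with $\eta=O(\log n)$, both for $R=P$ and for $R=Q$. For $R=Q$, together with (\ref{U}), it gives $\|QYQ\|_1=O(p^2\log n)$. For $R=P$, together with (\ref{U}), it shows that $PYP$ is within $O(p^2\log n)$ of $\prod_j(Pa_jP)(Pb_jP)$ in trace norm. By the lemma again, this product is within $O(p^2\log n)$ of $P(\prod_ja_jb_j)P$. As $a_jb_j=g_jh_j$, we conclude that
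\[
\Tr Y=\Tr[PYP]+\Tr[QYQ]=\frac n{2\pi}\int_\Pi\prod_{j=1}^pg_jh_j\dd x+O(p^2\log n).
\]
Combining this with (\ref{extremal}) proves the theorem.\qed

\subsection{Proof of Corollary~\ref{Cor}}
Suppose first that $p_n-p_n^*$ is bounded. Then $p_n\sim\log n/\log\Lambda_\alpha$, and $\Lambda_\alpha^{p_n^*}=n/\sqrt{\log n}$. Theorem~\ref{T1} gives (3) for $\Delta_n^{p_n}/n$. Theorem~\ref{T2} transfers it to $\mathcal E_n^{p_n}$, because $p_n^2\log n=o(n)$.

Since all $\lambda_i\ge1$, the quantity $\Delta_n^p$ is non-decreasing in $p$. For a fixed integer $c$, apply (3) to $\lfloor p_n^*\rfloor+c$. By Theorem~\ref{T2}, for large $n$ both errors are then at most $C\Lambda_\alpha^c$ when $p_n\le\lfloor p_n^*\rfloor+c$, and at least $C^{-1}\Lambda_\alpha^c$ when $p_n\ge\lfloor p_n^*\rfloor+c$. The constant $C$ does not depend on $c$, so (2) follows.

If $p_n=o(\log n)$, then Theorems~\ref{T1} and~\ref{T2} give $n\mathcal E_n^{p_n}=O((\Lambda_\alpha^{p_n}+p_n^2)\log n)$, which is $o(n^\epsilon)$ for every $\epsilon>0$. Otherwise $p_n\ge c\log n$ along a subsequence, for some $c>0$. Along it, $n\mathcal E_n^{p_n}\ge\Delta_n^{p_n}\ge\Delta_n^{\lfloor c\log n\rfloor}=n^{c\log\Lambda_\alpha+o(1)}$. This proves (1).\qed

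\section{Proof of Theorem~\ref{T3}}\label{S:p3}
We begin with two observations. Since $X_n(g)=L^{1/2}X_n(f_\alpha)L^{-1/2}$, Lemma~\ref{L:X} and Theorem~\ref{T1}~(1) give
\begin{equation}\label{crude}
\lambda_{\max}(T_n(g)T_n(1/g))=\|X_n(g)\|^2\le\Lambda_\alpha\max L/\min L .
\end{equation}
Also $1/g\in F^{(1)}_{-\alpha}$. So Theorems~\ref{T1} and~\ref{T2}, applied to constant multiples of $g$ and $1/g$, give
\begin{equation}\label{low}
\Tr\bigl[(T_n(g)T_n(1/g))^p\bigr]=n+O(\log n),\qquad p=1,2 .
\end{equation}

\subsection{Proof of Theorem~\ref{T3}~(2)}
Write $T:=T_n(g)$. Suppose that $\lambda_{\max}(TB_n)\le\lambda<\infty$ along a subsequence, to which we restrict attention. We must show that $\lambda\ge\Lambda(g)$. By consistency,
\[
\|T^{1/2}B_nT^{1/2}-1\|_2^2=\Tr[(TB_n)^2]-2\Tr[TB_n]+n=o(n).
\]
By (\ref{low}), the same holds with $T_n(1/g)$ in place of $B_n$. Hence $A_n:=T^{1/2}(B_n-T_n(1/g))T^{1/2}$ satisfies $\|A_n\|_2^2=o(n)$. It is bounded in operator norm by (\ref{crude}), so $\|A_n\|_r^r=o(n)$ for every finite $r\ge2$.

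Choose $s\in(1,2]$ with $g^{-s}\in L^1(\Pi)$, and let $1/r+1/s=1$. Lemma~\ref{L:X}, and Jensen's inequality applied to each eigenvector of $T_n(1/g)$, give
\[
\|T^{-1}\|_s^s\le\|T_n(1/g)\|_s^s\le\Tr T_n(g^{-s})=O(n).
\]
By H\"older's inequality, $\|B_n-T_n(1/g)\|_1\le\|T^{-1}\|_s\|A_n\|_r=o(n)$. The sum along any diagonal of a matrix is bounded by its trace norm. Since $B_n-T_n(1/g)$ is Toeplitz, its entry on each fixed diagonal therefore tends to zero.

Let $v$ and $w$ be trigonometric polynomials with non-negative and with negative frequencies respectively. For large $n$, identify $v$ with its vector of coefficients in $\mathbb C^n$. From $B_n\le\lambda T^{-1}$ we get
\[
\langle B_nv,v\rangle\le\lambda\langle T^{-1}v,v\rangle=\lambda\sup_{0\ne u=P_nu}\frac{|\langle v+w,u\rangle|^2}{\|u\|_g^2}\le\lambda\|v+w\|_{1/g}^2 .
\]
The left-hand side tends to $\|v\|_{1/g}^2$. Thus $\lambda\ge\Lambda(1/g)=\Lambda(g)$. The statement on traces follows from $\Tr[(TB_n)^p]\ge\lambda_{\max}(TB_n)^p$.\qed

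\subsection{Proof of $\Lambda_\alpha\le\Lambda(g)<\infty$}
By (\ref{low}), the argument above applies to $B_n=T_n(1/g)$. So $\Lambda(g)\le\liminf\|X_n(g)\|^2$, which is finite by (\ref{crude}).

The lower bound is classical (see \cite{GK}), and we recall the argument. For $0<b<(1-\alpha)/2$, put $u:=(1-e_1)^{-b}$ and $v:=e_{-1}\bar u$. Approximating $u$ by $(1-te_1)^{-b}$ with $t\uparrow1$, we see that $u$ and $v$ are $\|\cdot\|_g$-limits of polynomials admissible in the definition of $\rho(g)$. As $b\uparrow(1-\alpha)/2$, the probability measure proportional to $|u|^2g\dd x$ concentrates at the origin. As $x\to0$, the real part of $u\bar v/|u|^2$ tends to $\cos\pi b$, uniformly in $b$. Hence $\rho(g)\ge|\cos(\pi(1-\alpha)/2)|=|\sin\pi d|$.\qed

\subsection{Proof of Theorem~\ref{T3}~(1)}
We first show that $\limsup\|X_n(g)\|^2\le\Lambda(g)$. As in \cite{BBB}, we separate the contributions of the two ends of $\mathcal I$. The singularity leaves a third contribution, which is controlled by Theorem~\ref{T1}~(1).

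If $L$ is multiplied by a function with values in $[t^{-1},t]$, then $\|X_n(g)\|^2$ and $\Lambda(g)$ change by a factor of at most $t^2$. We may therefore assume $L=q^2$, where $q$ is a positive trigonometric polynomial.

Let $X_+(g)$ be the bounded extension of $g^{1/2}\phi\mapsto g^{1/2}P_+\phi$, where $\phi$ is a trigonometric polynomial. Then $\|X_+(g)\|^2=\|1-X_+(g)\|^2=\Lambda(g)$. Checking on the dense sets $\{g^{\pm1/2}\phi\}$ and using (\ref{crude}), we find that
\begin{equation}\label{strong}
X_n(g)\to X_+(g),\qquad e_{-n}X_n(g)e_n\to1-X_+(g)
\end{equation}
strongly, and that the adjoints converge strongly too. The operator $R:=X_+(g)-X_+(f_\alpha)$ maps $g^{1/2}\phi$ to $f_\alpha^{1/2}[q,P_+]\phi$, so it has finite rank. From $P_n=P_+-e_nP_+e_{-n}$ we get
\begin{equation}\label{finiterank}
X_n(g)=X_n(f_\alpha)+R-e_nRe_{-n} .
\end{equation}

Take unit vectors $u_n$ with $\|X_n(g)u_n\|=\|X_n(g)\|$. Pass to a subsequence which realizes the upper limit and along which $u_n\to u$ and $e_{-n}u_n\to v$ weakly. Put $w_n:=u_n-u-e_nv$. By the Riemann--Lebesgue lemma, $w_n$ and $e_{-n}w_n$ tend weakly to zero, and
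\[
1=\|u\|^2+\|v\|^2+\|w_n\|^2+o(1).
\]
By (\ref{strong}),
\[
X_n(g)u_n=X_+(g)u+e_n(1-X_+(g))v+X_n(g)w_n+o(1).
\]
The strong convergence of the adjoints shows that $X_n(g)w_n$ and $e_{-n}X_n(g)w_n$ tend weakly to zero. The three terms on the right are therefore asymptotically orthogonal. By (\ref{finiterank}), $X_n(g)w_n=X_n(f_\alpha)w_n+o(1)$ in norm. Since $\|X_n(f_\alpha)\|^2\le\Lambda_\alpha\le\Lambda(g)$, we obtain
\[
\|X_n(g)\|^2\le\Lambda(g)\bigl(\|u\|^2+\|v\|^2\bigr)+\Lambda_\alpha\|w_n\|^2+o(1)\le\Lambda(g)+o(1).
\]

Together with the previous subsection, this proves $\lambda_{\max}(T_n(g)T_n(1/g))\to\Lambda(g)$. Finally, all eigenvalues of this product are at least one, and $\lambda^p-1\le p\lambda^{p-1}(\lambda-1)$ for $\lambda\ge1$. So (\ref{low}) gives
\[
0\le\Tr\bigl[(T_n(g)T_n(1/g))^{p_n}\bigr]-n\le p_n\bigl(\Lambda(g)+o(1)\bigr)^{p_n}\,O(\log n).
\]
The right-hand side is $o(n)$ when $\limsup p_n/\log n<1/\log\Lambda(g)$.\qed

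\appendix
\section{Proof of Lemma~\ref{L:pred}}\label{App}
By the symmetry $(i,j,m)\mapsto(N-i,N-j,N-m)$, we may assume $m>N$. The function
\[
q_i(z):=\frac{\Gamma(z-i+d)}{\Gamma(z-N+d)}\cdot\frac{\Gamma(z+1-d)}{\Gamma(z-i+1-d)}
\]
is a polynomial of degree $(N-i)+i=N$. Lagrange interpolation at the nodes $0,\dots,N$ gives
\[
q_i(m)=\frac{m!}{\Gamma(m-N)}\sum_{j=0}^N\frac{(-1)^{N-j}q_i(j)}{j!\,(N-j)!\,(m-j)} .
\]
At every integer $z$, the value $q_i(z)$ equals $\gamma_d(i-z)\Gamma(z+1-d)/\Gamma(z-N+d)$, up to a non-zero factor depending only on $d$. The reflection formula gives
\[
\frac{(-1)^{N-j}}{\Gamma(j-N+d)}=\frac{\sin\pi d}{\pi}\,\Gamma(N-j+1-d).
\]
Substituting these two identities into the interpolation formula proves the lemma.\qed

\end{document}
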